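# On Which Power Networks Can Aumann–Shapley Emission Prices Be Computed in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Aumann–Shapley prices allocate carbon emissions by averaging marginal emissions while all demands are scaled up from zero. They have been proposed for real-time electricity markets as a tractable substitute for the Shapley value, but the existing exact algorithms have no polynomial running-time guarantee. This paper determines the complexity of these prices on every minor-closed family of DC networks. There are exactly two obstructions: fans and chains of triangles. First, if the family omits some fan and some triangle chain, the emission function has polynomially many pieces on every demand segment, and the prices can be computed exactly in polynomial time. Second, in every other family the number of pieces can be exponential, and it is #P-hard to estimate one price on an $N$-bus network even within $2^{N/3}$ times the largest emission rate. On the same instances, the Shapley value can be estimated by sampling.

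**Index Terms—** carbon emission allocation, Aumann–Shapley price, parametric linear programming, graph minors, computational complexity

## Nomenclature

| Symbol | Meaning |
|---|---|
| OPF | Optimal power flow |
| $N$ | Number of buses |
| $\hat N$ | Total number of buses, lines, and generators |
| $x_{ij},F_{ij}$ | Reactance and capacity of line $ij$ |
| $p_g,c_g,\sigma_g$ | Output, unit cost, and emission rate of generator $g$ |
| $D_i,\theta_i,\psi_i$ | Net demand, angle, and emission price at bus $i$ |
| $\mathcal E(D)$ | Total emission of the cleared market |

## I. Introduction

A market that charges consumers and energy storage for emissions must calculate those charges in every period. The Aumann–Shapley rule is a natural candidate because of its axiomatic foundation [2]. Xie and Chen [1] built a real-time market on it. They calculate the prices by following the critical regions of an OPF problem along the segment from zero to the actual demand. The locational average carbon emission of Lu et al. [3] rests on the same integral, and a parametric treatment of transportation problems appears in [4].

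The algorithm in [1] needs about 4 iterations on a 30-bus system and about 11 on a 118-bus system. However, its exactness guarantee relies only on the number of critical regions being finite. Recent studies of marginal emissions describe their accounting properties [5] and their structure within one critical region [6]. They do not bound the work needed to integrate across regions.

General parametric linear programs and minimum-cost flows can have exponentially many breakpoints [7], [8], and Disser and Skutella [9] derived NP-hardness results from such behavior. Integrating functions given by ReLU networks or piecewise linear circuits is also hard [10], [11]. Polynomial bounds are known for several parametric problems on trees [12] and for polytopes with few edge directions [13]. However, these results do not identify the tractable grids. In a DC network, the voltage law and the topology restrict which linear programs can occur.

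This paper asks which topologies admit efficient emission pricing. The contributions are twofold.

*1) Exact pricing.* We prove a polynomial bound on the number of emission pieces, and give a polynomial-time pricing algorithm, whenever one fan and one triangle chain are excluded as minors. The number of loops and congested lines may be unbounded. Net demands may have either sign, as they do when storage discharges.

*2) Matching hardness.* We prove that either obstruction alone makes the prices #P-hard to approximate within an exponentially large additive error. Both obstructions are outerplanar, so neither planarity nor treewidth two is sufficient for tractability.

The upper bound uses the edge-direction method [14], [13] and a decomposition related to the structure theorem for excluded fans [15]. The lower bound uses the iterated tent map, familiar from depth separation [16], in a linear program of Klee–Minty type [17]. Its last step counts swing votes, as in hardness proofs for voting power [18].

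Section II gives the model. Section III states the results, Section IV applies them to specific topologies, and Section V concludes. The proofs are in the appendices.

## II. Emission Prices and Network Topology

### A. Market Clearing and Emission Prices

A network is a connected simple graph with rational data and positive reactances. For a net demand vector $D$, the market solves

$$
\begin{aligned}
\operatorname*{lexmin}_{p,\theta}\quad&(c^\top p,\ \sigma^\top p)\\
\text{s.t.}\quad&\sum_{g\text{ at }i}p_g-D_i=\sum_{j\sim i}\frac{\theta_i-\theta_j}{x_{ij}},\\
&|\theta_i-\theta_j|\le x_{ij}F_{ij},\qquad \underline P_g\le p_g\le\overline P_g .
\end{aligned}\tag{1}
$$

Thus $\mathcal E(D)$ is the least emission among the least-cost dispatches. This is the lossless model of [1], with storage outputs included in $D$ and piecewise linear bids split into segments. Omitting the constant that converts emissions to money, the price is

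$$
\psi_i(D)=\int_0^1\frac{\partial\mathcal E}{\partial D_i}(yD)\,dy.\tag{2}
$$

A pricing instance is *admissible* if (1) is feasible at $0$ and $D$, and the integrand in (2) exists for all but finitely many $y$. All statements about computing prices concern admissible instances.

Let $V_\alpha(D)$ be the minimum of $(c+\alpha\sigma)^\top p$ under the constraints of (1). It is convex and piecewise affine in $D$. As checked in Appendix A, there is an $\epsilon>0$ of polynomial encoding length, independent of $D$, such that

$$
\mathcal E=(V_\epsilon-V_0)/\epsilon.\tag{3}
$$

### B. The Two Obstructions

A *minor* of a graph is obtained by deleting buses or lines and merging adjacent buses. A family is *minor-closed* if it contains all minors of its members. Two sequences of graphs will matter.

- $\mathrm{Fan}_k$ is a path on $k$ buses together with a hub adjacent to all of them.
- $\mathrm{Chain}_k$ is a path with $k$ lines together with, for each line, a new bus adjacent to its two ends.

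## III. Complexity of Emission Price Calculation

### A. Tractable Networks

Equation (3) reduces the calculation to two convex functions.

**Algorithm 1: Exact emission price at bus $i$**

1. For each $\alpha\in\{0,\epsilon\}$, find the affine intervals of $y\mapsto V_\alpha(yD)$ on $[0,1]$ by the Eisner–Severance method [19].
2. At the midpoint of each interval, compute the right derivative of $V_\alpha$ with respect to $D_i$. Let $\pi_\alpha$ be the sum of these derivatives weighted by the interval lengths.
3. Output $(\pi_\epsilon-\pi_0)/\epsilon$.

**Theorem 1.** *Fix $k$. On networks with neither a $\mathrm{Fan}_k$ minor nor a $\mathrm{Chain}_k$ minor, the number of affine pieces of $\mathcal E$ on any feasible demand segment is bounded by a polynomial in $\hat N$, regardless of the numerical data. On these networks, Algorithm 1 computes $\psi_i(D)$ exactly in polynomial time.*

The proof is in Appendix A. The degree of the polynomial depends on $k$, and we have not optimized it.

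*Remark:* The theorem also covers integration from a nonzero base demand. The end of Appendix A extends it to the linearized losses of [1], when distribution factors are taken relative to a reference bus.

### B. Intractable Networks

**Theorem 2.** *Let a minor-closed family contain every fan or every triangle chain.*

*(a) For every $K\ge2$, the family contains a network with at most $2K+2$ buses on which $y\mapsto\mathcal E(yD)$ has at least $2^{K-1}$ affine pieces.*

*(b) On this family, computing $\psi_i(D)$ within additive error $2^{N/3}$ is #P-hard under polynomial-time Turing reductions.*

*Both statements hold under all of the following restrictions:*

- *Reactances lie in $\{1/2,1,2\}$ and costs lie in $[1,2]$.*
- *Minimum outputs are zero. Demands and capacities are nonnegative and $O(N)$.*
- *Every bus can serve its own demand.*
- *One generator has emission rate $1$, and all others have rate $0$.*

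The proof is in Appendix B. Two line limits at one bus can force the dispatch to evaluate $t\mapsto1-2|t|$. Repeating this fold makes the demand segment visit exponentially many congestion patterns, and the price counts those that solve a partition problem.

### C. Overall Classification

Each fan or chain is a minor of the next. Hence every minor-closed family falls under exactly one of the two theorems.

**Corollary 1.** *For a minor-closed family, the following are equivalent.*

1. *The family omits some fan and some triangle chain.*
2. *The number of emission pieces on demand segments is polynomially bounded.*

*Unless every #P function is computable in polynomial time, they are also equivalent to each of the following.*

3. *The prices can be computed exactly in polynomial time.*
4. *The prices can be estimated within $2^{N/3}\max_g|\sigma_g|$ in polynomial time.*

*Remark (comparison with the Shapley value):* Under the restrictions of Theorem 2, every $0\le D'\le D$ is feasible and $0\le\mathcal E(D')\le\|D'\|_1$. A load's Shapley charge is its expected marginal contribution in a random order. By Hoeffding's inequality, standard sampling estimates it within $\delta\|D\|_1$, with probability $0.99$, from $O(\delta^{-2})$ OPF solutions. In our hard instances, $\|D\|_1=O(N^2)$ and the priced bus has $D_i\ge2$. Estimating its Aumann–Shapley charge $D_i\psi_i$ is therefore #P-hard even within $\|D\|_1$.

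*Remark (scope of the hardness):* The reduction uses finely tuned data with polynomially many digits, and it concerns the price at a specified demand. Averaging over demand removes the difficulty. Under the same restrictions, let $e_i$ be the $i$th unit vector and $0<\rho\le D_i$. Fubini's theorem gives

$$
\frac1\rho\int_0^\rho\psi_i(D-se_i)\,ds
=\int_0^1\frac{\mathcal E(yD)-\mathcal E(yD-y\rho e_i)}{y\rho}\,dy ,
$$

a form of the potential property of values [20]. The integrand on the right is bounded by $\|D\|_1/\rho$ in absolute value. This averaged price can thus be estimated by sampling on any topology.

## IV. Case Studies

The cases in this section follow from the proofs and involve no simulation. Table I classifies some common topologies, with $s$ fixed.

**Table I. Complexity by topology**

| Networks | Emission pricing |
|---|---|
| Radial, or with at most $s$ independent loops | Polynomial |
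| Any number of feeders joining $s$ substations, with radial laterals | Polynomial |
| Cacti in which each path uses lines of at most $s$ rings | Polynomial |
| All cacti (each line lies on at most one ring) | #P-hard, by chains |
| Networks that become acyclic when one bus is removed | #P-hard, by fans |
| Outerplanar, series-parallel, or planar networks | #P-hard, by either |

The arrangement of the loops matters more than their number. Arbitrarily many triangles sharing one bus are tractable, whereas the same triangles in series are not.

Theorem 2(a) gives a 30-bus network with at least $2^{13}$ pieces and a 118-bus network with at least $2^{57}$. These are constructed networks, not the IEEE test systems. They show that the small iteration counts in [1] cannot be explained by network size or sparsity alone.

## V. Conclusion

This paper classifies minor-closed families of DC networks by the complexity of Aumann–Shapley emission pricing. The findings are:

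- Excluding one fan and one triangle chain gives exact prices in polynomial time.
- In every other family, even an exponentially coarse estimate is #P-hard.
- On the hard instances, the Shapley value remains efficiently approximable, so replacing it by Aumann–Shapley prices can increase the worst-case difficulty.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

A *parametric network* has demands and generator bounds that are affine in a parameter $y$, which ranges over a compact interval. The bounds may be negative. Let $Q$ be the polytope of feasible pairs $(y,p)$. Flows and angle differences are affine functions on $Q$.

A *shadow* is the image of $Q$ under an affine map $L$ into $\mathbb R^d$. A family of connected graphs has *small shadows* if, for each fixed $d$, all shadows of all its parametric networks have a number of vertices bounded by one polynomial in $\hat N$. A *port* is an auxiliary generator whose bounds are too wide to bind.

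We use two standard facts in fixed dimension.

**(F1)** The number of faces of a polytope is polynomial in its number of vertices. Sections, projections, and products with boxes therefore preserve polynomial vertex counts.

**(F2)** Take a set of directions that includes all edge directions of a polytope. The orthogonal hyperplanes define polynomially many open cones, and all objectives in one cone are maximized at the same unique vertex. Consequently, the vertex count of a Minkowski sum is polynomial in the total vertex count of its summands [14].

### B. Families with Small Shadows

**Lemma A.1.** *Trees have small shadows.*

*Proof.* On a tree, the voltage law does not restrict the flows. For each feasible $y$, the feasible outputs therefore form a submodular base polytope [21]. By max-flow min-cut, its rank function on sets $S$ of generators is

$$
\rho_S(y)=\min_U\Big\{D(U)+F(\partial U)
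+\sum_{g\in S,\ g\text{ outside }U}\overline P_g
-\sum_{g\notin S,\ g\text{ in }U}\underline P_g\Big\}.
$$

Here $U$ ranges over sets of buses, $D(U)$ is their demand, and $F(\partial U)$ is the capacity of the lines leaving $U$.

This is a minimum over binary labelings of a tree, with vertex and edge terms affine in $y$. Any such function has at most $2N^2$ pieces, by the following induction (compare [12]). The case $N=1$ is immediate. Otherwise, fix the label of a centroid. The remaining problem separates into problems of the same type on components of sizes $N_j\le N/2$. Piece counts of concave functions are subadditive under sums and minima. The two labels thus give at most $2\sum_j2N_j^2\le2N^2$ pieces.

For an ordering of the generators, the greedy dispatch consists of the successive differences of $\rho_S(y)$ along initial segments $S$. It maximizes every linear objective whose coefficients are nonincreasing in that order [21]. As a function of $y$, it has $O(\hat N^3)$ pieces.

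For $\omega\in\mathbb R^d$, the coefficients of $p$ in $\omega^\top L$ are linear in $\omega$. Hence $O(\hat N^{2d})$ orderings suffice for all generic $\omega$. Each vertex of $L(Q)$ uniquely maximizes some generic $\omega$, so it is the image of a corner or endpoint of one of these greedy curves. ∎

**Lemma A.2.** *Let $\mathcal C$ have small shadows, and fix $\ell$. Consider connected, edge-disjoint unions of any number of members of $\mathcal C$ that meet only within a common set $X$ of at most $\ell$ buses. These unions have small shadows.*

*Proof.* Assign every demand and generator to one constituent $G_j$ containing its bus, and write $L=\sum_jL_j$ accordingly. Add ports to $G_j$ at its buses in $X$. Record their outputs in $f_j\in\mathbb R^X$, with zeros at the other buses of $X$.

Let $u=(y,\theta_X)$, where $\theta_X$ ranges over a sufficiently large box, and let $b_j=(f_j,L_j)$. Define $P_j$ as the set of $(u,b_j)$ arising from feasible operations of $G_j$ whose angle differences agree with $\theta_X$. By hypothesis and (F1), $P_j$ has polynomially many faces. Put

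$$
P=\Big\{\Big(u,\sum_jb_j\Big):(u,b_j)\in P_j\text{ for all }j\Big\}.
$$

The shadow $L(Q)$ is a projection of the section $\sum_jf_j=0$ of $P$. It suffices to count the vertices of $P$.

Each vertex of $P$ lifts to a vertex $(u,b_1,b_2,\ldots)$ of the polytope defined by all the conditions $(u,b_j)\in P_j$. Take the face of $P_j$ containing $(u,b_j)$ in its relative interior, and let $A_j$ be the projection of its affine hull to $u$-space. Then $\bigcap_jA_j=\{u\}$, since a common direction would allow the lifted vertex to move both ways.

At most $\ell+1$ of these affine spaces already intersect in $\{u\}$. There are thus polynomially many possible $u$. For each of them, $\sum_jb_j$ is a vertex of the Minkowski sum of the fibers of the $P_j$ over $u$. Facts (F1) and (F2) finish the count. ∎

**Lemma A.3.** *Let $\mathcal C$ have small shadows. Attach any number of graphs $G_j\in\mathcal C$ to a graph $G_0\in\mathcal C$, each by identifying one of its buses with a bus of $G_0$. The resulting graphs have small shadows.*

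*Proof.* Split $L$ as before. For $j\ge1$, use a port to represent the export $f$ from $G_j$ to $G_0$. Let $P_j$ be the shadow recording $(y,f,L_j)$.

The direction of an edge of a fiber of $P_j$ over $(y,f)$ is determined by the smallest face of $P_j$ containing that edge. All fibers of all $P_j$ therefore have polynomially many edge directions in total. Let $\Omega$ range over the corresponding open cones of (F2).

Cut the $y$-axis at the $y$-coordinates of all vertices of all $P_j$. Let $J$ range over the cut points and the closed intervals between consecutive cut points, keeping those on which every $G_j$ is feasible. There are polynomially many pairs $(\Omega,J)$. Fix one.

All $\omega\in\Omega$ select the same maximizing point $s_j(y,f)$ in each fiber. The graph of $s_j$ is a union of faces of $P_j$, because it is the preimage of the upper boundary of the image $(y,f,\omega^\top L_j)$. No vertex lies over the interior of $J$. Hence there are polynomially many affine functions $f_0(y)\le\cdots\le f_m(y)$ on $J$ with these properties:

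- The feasible exports are $[f_0(y),f_m(y)]$, and $s_j(y,f_0(y))$ is affine.
- Between $f_{i-1}$ and $f_i$, the derivative $\partial s_j/\partial f$ is a constant vector $g_i$.
- By concavity, $\omega^\top g_1\ge\cdots\ge\omega^\top g_m$ for every $\omega\in\Omega$.

Replace $G_j$ by a fixed injection $f_0(y)$, contributing $s_j(y,f_0(y))$ to $L$, and $m$ generators. Generator $i$ has range $[0,f_i(y)-f_{i-1}(y)]$ and contributes $g_i$ per unit. For a given export $f$, filling these generators in order is optimal and gives the value $\omega^\top s_j(y,f)$.

After all replacements, we have a parametric network of polynomial size on $G_0$. Its shadow $S'$ has polynomially many vertices. On $\Omega$, its support function equals that of the original shadow restricted to $y\in J$.

Every vertex of $L(Q)$ is a vertex of one of these restricted shadows. It is therefore the gradient of that shadow's support function on an open subset of some $\Omega$. It must then be a vertex of the corresponding $S'$. Summing over $(\Omega,J)$ proves the lemma. ∎

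### C. Networks without the Two Minors

**Lemma A.4.** *Connected graphs with no $\mathrm{Fan}_k$ minor and no $\mathrm{Chain}_k$ minor have small shadows.*

*Proof.* **a) Cycles.** Let $B$ be a 2-connected block. Call a vertex *branching* if it has degree at least three in $B$. We show that a cycle $C$ in $B$ contains fewer than $2k^2$ branching vertices.

A *link* is a chord of $C$, or a component of $B-C$ together with its edges to $C$. Each link has at least two attachments on $C$, and each branching vertex of $C$ is an attachment. For any subpath $A$ of $C$, the links attached to $A$ have, in total, fewer than $k$ attachment vertices outside $A$. Otherwise, contracting $A$ together with their interiors gives a $\mathrm{Fan}_k$ minor.

Delete one edge of $C$ to obtain a path. The *span* of a link is the subpath between its extreme attachments. If $k$ spans are edge-disjoint, these spans and paths through their links give a $\mathrm{Chain}_k$ minor. The greedy algorithm for piercing intervals therefore finds fewer than $k$ edges meeting all spans.

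The links whose spans contain one such edge attach on both sides of it. Applying the preceding bound to each side shows that they have fewer than $2k$ attachment vertices altogether. This proves the bound $2k^2$.

**b) Blocks.** A cycle is a union of two paths, so Lemmas A.1 and A.2 cover it. If $B$ is not a cycle, suppress its degree-two vertices to obtain a loopless multigraph $H$.

Dirac's theorem [22] implies that a 2-connected graph containing a path of length $s^2$ contains a cycle of length at least $s$. By part a), every path in $H$ has at most $\ell=4k^4$ vertices. A depth-first search tree of $H$ thus has at most $\ell$ levels, and every edge of $H$ joins an ancestor to a descendant.

For a vertex $v$ of $H$, let $B_v$ consist of the paths of $B$ representing edges with an end in the subtree of $v$. It is the edge-disjoint union of the graphs $B_{v'}$ for the children $v'$ of $v$, and of the paths representing edges from $v$ to its ancestors. These constituents meet only at $v$ and its ancestors. Hence $B$ is obtained from paths by at most $\ell$ rounds of Lemma A.2.

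**c) The whole graph.** Choose a root. Let $h$ be the largest number of 2-connected blocks whose edges are used by a path starting there. The entry and exit vertices in each such block lie on a common cycle, which can be contracted to a triangle while keeping them distinct. Therefore $h<k$.

If $h=0$, the graph is a tree. Otherwise, take the tree reachable from the root through cut edges. The rest of the graph consists of subgraphs attached to this tree at single buses. Each is a 2-connected block with attached rooted graphs whose parameter is at most $h-1$. By induction, at most $2k$ rounds of Lemma A.3 construct the graph from trees and the blocks of part b). ∎

### D. Completion of the Proof

The edge directions of the feasible dispatch polytopes come from a finite set determined by the constraint matrix. They have representatives $g$ of polynomial encoding length. Standard determinant bounds thus give an $\epsilon$ of polynomial encoding length such that $\epsilon|\sigma^\top g|<|c^\top g|$ whenever $c^\top g\ne0$. No edge leaving a lexicographically optimal vertex improves $c+\epsilon\sigma$, which proves (3).

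On a demand segment, the graph of $V_\alpha$ is the lower boundary of the shadow $(y,(c+\alpha\sigma)^\top p)$. Lemma A.4 bounds its number of pieces, and (3) then bounds that of $\mathcal E$. The method of [19] finds these pieces using a number of linear programs proportional to their count.

A supporting affine function that touches $V_\alpha$ at an interior point of an affine interval touches it on the whole interval. The subdifferential of $V_\alpha$, and hence its right derivative in $D_i$, is therefore constant in the interior of that interval. This derivative is the largest optimal multiplier of the balance equation at bus $i$, which linear programming finds. It is finite by admissibility. Integrating (3) shows that Algorithm 1 is correct. ∎

For linearized losses, add a port at the reference bus and record the residual of the loss equation as a third shadow coordinate. The cost curve is the lower boundary of the section where this residual is zero, so (F1) gives the same conclusion.

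## Appendix B: Proof of Theorem 2

### A. A Linear Program That Iterates Folds

For stages $k=1,\ldots,K$, take $a_k\in\{1/2,2\}$, $\beta_k<6$, and a demand $d_k$. The variables are $z_0,\ldots,z_K$ and $r_1,\ldots,r_K$. Write $v_k=z_k+r_k-d_k$ and consider

$$
\begin{aligned}
\max\quad&\sum_{k=1}^K5^{-k}(v_k+r_k)\\
\text{s.t.}\quad&|v_k+a_kz_{k-1}|\le6,\qquad |v_k-2z_{k-1}|\le6,\\
&0\le r_k\le6-\beta_k .
\end{aligned}\tag{B.1}
$$

Let $\phi_k(z)=\max\{a_kz,-2z\}$, and define

$$
z_0^*=0,\qquad z_k^*=\beta_k+d_k-\phi_k(z_{k-1}^*).\tag{B.2}
$$

**Lemma B.1.** *If all $|z_k^*|\le3$, the unique optimum of (B.1) is $z=z^*$ with $r_k=r_k^*:=6-\beta_k$.*

*Proof.* At this point $v_k^*=6-\phi_k(z_{k-1}^*)$. The larger of the two expressions inside the absolute values equals $6$, and they differ by at most $12$. The point is therefore feasible.

For any feasible point, put

$$
s_k=[6-\phi_k(z_{k-1})-v_k]+[6-\beta_k-r_k],
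$$

omitting the term $\phi_1(z_0)$ when $k=1$. Both brackets are nonnegative. Let $\Delta_0=0$ and $\Delta_k=|z_k-z_k^*|$ for $k\ge1$. Since $\phi_k$ is 2-Lipschitz,

$$
\Delta_k\le s_k+2\Delta_{k-1},\qquad
(v_k+r_k)-(v_k^*+r_k^*)\le-s_k+2\Delta_{k-1}.
$$

With $S=\sum_k5^{-k}s_k$, the first inequality gives $\sum_k5^{-k}\Delta_k\le5S/3$. By the second, the objective is at least $S/3$ below its value at $(z^*,r^*)$.

Optimality thus forces $S=0$. Then $r=r^*$ and $z_k=z_k^*$ for $k\ge1$. Also $v_1=6$, which forces $z_0=0$. ∎

### B. Realization on Chains and Fans

In both applications below, $a_K=2$, $d_K=0$, and $\beta_K\ge1$. Every feasible point of (B.1) then has $|v_k|\le6$, $|z_{k-1}|\le4.8$, and $|z_K|\le11$.

A *balancing unit* consists of a demand $100Ky$ and a generator with range $[0,200K]$. For $y\in[1/2,1]$, it can supply any net output in $[-50K,50K]$. This range contains every balancing output required below.

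**a) Chain.** Use buses $J_0,\ldots,J_K$ and triangles $J_{k-1}J_kO_k$. Line $J_{k-1}O_k$ has reactance $a_k$, and the other two lines have reactance $1$. Put generator $r_k$ and demand $d_k$ at $J_k$. Put balancing units at $J_0$, $J_K$, and every $O_k$.

Let $v_k$ be the power entering triangle $k$ at $J_k$, and $z_{k-1}$ the power leaving it at $J_{k-1}$. Let $z_K$ be the net balancing output at $J_K$. Power balance at $J_k$ is exactly $v_k=z_k+r_k-d_k$. Kirchhoff's laws give the flows

$$
f_{J_k\to J_{k-1}}=\frac{v_k+a_kz_{k-1}}{a_k+2},\qquad
f_{J_{k-1}\to O_k}=\frac{v_k-2z_{k-1}}{a_k+2}.
$$

Give these two lines capacity $6/(a_k+2)$. Give the third line capacity $15$, which is redundant.

**b) Fan.** Use the path $J_0,O_1,J_1,\ldots,O_K,J_K$ and a hub $H$ adjacent to every $O_k$. This is a subgraph of a fan. Line $J_{k-1}O_k$ has reactance $1/a_k$, and all other lines have reactance $1$. Put $r_k$ and $d_k$ at $O_k$, and put balancing units at $H$ and every $J_k$.

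Set $\theta_H=0$ and $z_k=\theta_{J_k}$. Power balance at $O_k$ gives

$$
f_{O_k\to H}=\theta_{O_k}=\frac{v_k+a_kz_{k-1}}{a_k+2},\qquad
f_{O_k\to J_{k-1}}=\frac{a_k(v_k-2z_{k-1})}{a_k+2}.
$$

Give these lines capacities $6/(a_k+2)$ and $6a_k/(a_k+2)$, respectively. Line $O_kJ_k$ receives the redundant capacity $15$.

**c) Costs and emissions.** In both networks, for $y\in[1/2,1]$, the feasible dispatches correspond bijectively to the feasible points of (B.1). The objective of (B.1) is a linear function of the generator outputs plus a linear function of the demands. Use the negatives of its output coefficients as costs.

Positive scaling and addition of a common constant put these costs in $[1,2]$. Neither operation changes the optimum, because total generation equals total demand. All costs have polynomial encoding length.

Let only the balancing generator at $J_K$ emit, at rate $1$. Its net output is $z_K$ in the chain and $z_K-\theta_{O_K}$ in the fan. Whenever Lemma B.1 applies,

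$$
\mathcal E=100Ky+\varphi(z_{K-1}^*),\qquad
\varphi(z)=
\begin{cases}
\beta_K-2|z|&\text{in the chain},\\
\beta_K-\tfrac32-\tfrac32|z|-\tfrac12z&\text{in the fan}.
\end{cases}\tag{B.3}
$$

For $z>0$, the slope of $\varphi$ is $-2$. For $z<0$, its slope is $\nu=2$ in the chain and $\nu=1$ in the fan.

### C. Exponentially Many Pieces

Let $\Lambda(t)=1-2|t|$ on $[-1,1]$, and let $\Lambda^n$ denote its $n$th iterate. Take $(a_1,\beta_1,d_1)=(2,-3,4y)$ and $(a_k,\beta_k,d_k)=(2,1,0)$ for $k\ge2$. Then $z_{K-1}^*=\Lambda^{K-2}(4y-3)$.

As $y$ traverses $[1/2,1]$, this quantity sweeps $[-1,1]$ exactly $2^{K-2}$ times. By (B.3), the emission has $2^{K-1}$ pieces on this interval. This proves part (a).

### D. Reduction from Counting Partitions

Given integers $0\le w_1\le\cdots\le w_n$, it is #P-hard to compute

$$
Z=\#\Big\{\xi\in\{-1,1\}^n:\sum_k\xi_kw_k=0\Big\},
$$

the counting version of PARTITION [23]. Adding a zero weight doubles $Z$, so assume that $n$ is odd. Set

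$$
m=6n+30,\qquad W=1+\sum_kw_k,\qquad
\gamma=\frac{2^{-n-m}}W,\qquad \beta=1+\gamma2^nw_n .
$$

Use the $K=3n+m+3$ stages in Table II. Only two stages have demands, and their buses are called $A$ and $B$.

**Table II. Stages of the reduction, in order**

| Number of stages | Stage parameters $(a,\beta)$ | Demand | Output by (B.2) |
|---|---|---|---|
| $1$ | $(2,-3)$ | $d_A$ | $t=d_A-3$ |
| $n$ | $(2,1)$ | $0$ | $\Lambda^n(t)$ |
| $1$ | $(2,2)$ | $0$ | $2-2\lvert\Lambda^n(t)\rvert$ |
| $n$ | $(1/2,3)$ | $0$ | $2+2^{1-n}\lvert\Lambda^n(t)\rvert$ |
| $1$ | $(1/2,-2)$ | $d_B$ | $u_0=d_B-3-2^{-n}\lvert\Lambda^n(t)\rvert$ |
| $n$ | $(2,1+\gamma2^kw_k)$, $k=1,\ldots,n$ | $0$ | $u_1,\ldots,u_n$ |
| $m$ | $(2,1+\gamma2^nw_n)$ | $0$ | $u_{n+1},\ldots,u_{n+m}$ |

Lemma B.1 applies whenever $t,u_0\in[-1,1]$. Indeed, the fourth row iterates $z\mapsto3-z/2$ within $[0,3]$. In the last two rows, the offsets are nondecreasing and lie in $[1,2]$, so each output is bounded in absolute value by its offset. Equation (B.3) becomes

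$$
\mathcal E=100Ky+h(u_0)
$$

for a continuous piecewise affine function $h$.

**a) The slopes of $h$ count partitions.** The zeros of $\Lambda^n$ are

$$
t_j=-1+(2j-1)2^{-n},\qquad j=1,\ldots,2^n .
$$

For $k<n$ they satisfy $|\Lambda^k(t_j)|\ge2^{k-n}$. As $j$ varies, the signs $\chi_k=-\operatorname{sign}\Lambda^{k-1}(t_j)$, $k=1,\ldots,n$, take every pattern exactly once.

Let $u_0=t_j+\gamma\delta_0$ with $0<\delta_0<1$. Induction gives

$$
u_k=\Lambda^k(t_j)+\gamma2^k\delta_k,\qquad
\delta_k=w_k+\chi_k\delta_{k-1}\qquad(1\le k\le n).
$$

The induction is valid because $|\delta_k|<W$. The correction is thus smaller than $2^{k-n-m}$ and does not change the sign of $\Lambda^k(t_j)$ for $k<n$.

Put $\xi_k=\prod_{l=k+1}^n\chi_l$. Then $\xi_n=1$, the vector $(\xi_0,\ldots,\xi_{n-1})$ takes every sign pattern once, and

$$
u_n=\gamma2^n\Big(\xi_0\delta_0+\sum_{k=1}^n\xi_kw_k\Big),\qquad 0<|u_n|<2^{-m}.
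$$

The last row of Table II gives $u_{n+i}=-\beta+2^i|u_n|<0$ for $2\le i\le m$. Since $z_{K-1}^*=u_{n+m-1}$,

$$
h(u_0)=\varphi(-\beta)+\nu2^{m-1}|u_n|.\tag{B.4}
$$

On $(t_j,t_j+\gamma)$, the function $h$ therefore has the constant slope

$$
h_j'=\nu2^{n+m-1}\xi_0\operatorname{sign}\Big(\xi_0\delta_0+\sum_{k=1}^n\xi_kw_k\Big).
$$

The two choices of $\xi_0$ cancel unless the integer $\sum_{k\ge1}\xi_kw_k$ is zero. In that case both contribute positively. Exactly $Z/2$ solutions have $\xi_n=1$, so

$$
\sum_jh_j'=\nu2^{n+m-1}Z.\tag{B.5}
$$

**b) The price collects these slopes.** Let $D$ have demand $100K$ at every balancing unit, $D_A=4$, and $D_B=4+\eta$, where $0<\eta<\gamma$.

We first choose $\eta$ so that the instance is admissible. Let $D^\circ$ be the vector with $\eta=0$. All demands $yD^\circ+se_B$ with $|s|\le y\le1$ are feasible by local generation. On this triangle, (3) shows that $\mathcal E$ is piecewise affine, with finitely many boundary lines of polynomial encoding length. These lines do not depend on $\eta$. Choose $\eta=2^{-q}$ with $q$ polynomially bounded and large enough that $s=\eta y$ is none of them. The derivative in $D_B$ then exists at all but finitely many points of the demand segment.

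Let $y_0=(3+t_1)/4>1/2$. At demand $yD$ with $y\in[y_0,1]$, we have $t=4y-3$ and

$$
u_0(y)=t-\operatorname{dist}(t,\{t_1,\ldots,t_{2^n}\})+\eta y\in(-1,1).
$$

When $t\in[t_j,t_j+2^{-n}]$, this equals $t_j+\eta y$. Call the corresponding $y$-interval *slow*. Each slow interval has length $2^{-n-2}$. Between slow intervals, $u_0$ has slope $8+\eta$.

Since $\partial u_0/\partial d_B=1$, the marginal emission at $B$ is $h'(u_0(y))$. Let $I_1$ be its integral over the slow intervals, and $I_2$ its integral over the rest of $[y_0,1]$. By (B.5) and the chain rule,

$$
I_1=\nu2^{m-3}Z,\qquad
\eta I_1+(8+\eta)I_2=h(u_0(1))-h(u_0(y_0)).
$$

Both $y_0$ and $1$ belong to slow intervals. By (B.4), the last difference has absolute value at most $1$. Also $\eta I_1\le1/4$, because $Z\le2^n$. Hence $|I_2|<1$.

A change of variables in (2) now removes the part of the segment below $y_0$:

$$
\psi_B(D)-y_0\psi_B(y_0D)=\nu2^{m-3}Z+I_2.\tag{B.6}
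$$

**c) Recovering the count.** The network has $N\le2K+2=3m-22$ buses. Suppose that both prices in (B.6) are known within $2^{N/3}$. Then $\nu2^{m-3}Z$ is known with error less than $2^{m-6}+1<2^{m-4}$. Rounding determines $Z$.

The construction has polynomial encoding length. The generators at $A$ and $B$ have capacities $9$ and $8$, so these buses, like the balancing units, can serve their own demands. The other restrictions hold by construction. This proves part (b). ∎
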